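# The homotopy interior point method for semi-infinite programming: a counterexample and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu (J. Glob. Optim. 37, 2007, Theorem 3.1) asserts that a certain homotopy leads from almost every interior point of a semi-infinite program to a Karush–Kuhn–Tucker point, along a smooth feasible path. The assumptions are a concave lower level, boundedness, regularity and a normal cone condition. We show that the assertion is false: for an analytic problem in one variable, the path fails from an open set of starting points. We then give a short proof of a corrected theorem. Under the same assumptions and for $C^3$ data, the whole conclusion holds once the parameter $\mu$ in the two lower-level equations is replaced by $\mu^p$, with $p$ large depending on the starting point. For such data and almost every starting point, the original homotopy works whenever its path stays feasible. For $C^2$ data the conclusion holds for large $p$ if the data are also mollified for $0<\mu<1$.

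**Keywords** Semi-infinite programming · Homotopy method · Normal cone condition · Global convergence · Counterexample

## 1 Introduction

A semi-infinite program (SIP) minimizes a function of $x\in\mathbb R^n$ subject to $g(x,y)\le0$ for all $y$ in an index set. Such problems arise in approximation, design and worst-case optimization; see the survey [7]. When the index set is convex and $g$ is strictly concave in $y$, the first-order conditions form a finite system. It couples the Karush–Kuhn–Tucker (KKT) conditions for $x$ with those for the worst index $y$.

Homotopy methods solve such systems without a good initial guess. Their convergence theory through Sard's theorem goes back to Kellogg, Li and Yorke [8] and to Chow, Mallet-Paret and Yorke [1]. Feng and Yu [5] and Feng, Lin and Yu [4] developed the combined homotopy for finite nonconvex programs under a normal cone condition. Liu [9] carried it over to the SIP. A later non-interior variant is [3], whose proof we have not examined.

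The main theorem of [9], Theorem 3.1, **cannot be proved as stated, because its assertion about the path is false**. The homotopy enforces $g(x,y)<0$ only at the current index $y$, which need not be the worst one. So $x$ can leave the feasible set, and outside that set the assumptions give no control. We know of no earlier counterexample or correction. The closest work on this difficulty is that of Stein and Winterfeld [13]. They study the infeasibility of the method of Stein and Still [12] and remove it by bounding the lower-level error.

We keep Liu's assumptions and conclusion and change the homotopy, so that the lower-level equations approach their limit faster. The starting and target systems stay the same. Theorem 3.1 below treats $C^3$ data, and Theorem 3.2 treats $C^2$ data with an added mollification.

The proof is also simpler than the argument in [9]. We write the path as a fibre of one explicit map, in the manner of [8], so no Jacobian determinant is computed. The six-case boundedness analysis of [9] is replaced by one normalization and one tangent inequality. The normalization condenses the normal cone argument of [4,5,9]. The inequality is a form of the classical duality estimate for barrier methods [6]. Evaluated at one point it bounds the lower-level multipliers, and evaluated at another it gives the feasibility missing from [9]. No result of [9] is used.

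Section 2 states the problem and the assumptions. Section 3 contains the homotopy and the convergence proof. Section 4 gives the counterexamples.

## 2 Problem formulation and optimality conditions

Let $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\times\mathbb R^m\to\mathbb R$ and $h=(h_1,\dots,h_l)^{\mathrm T}:\mathbb R^m\to\mathbb R^l$ be of class $C^2$. The problem is

$$\min f(x)\quad\text{s.t.}\quad g(x,y)\le0\ \text{ for all }y\in\mathcal Y:=\{y:h(y)\le0\}.\tag{2.1}$$

Write $X$ for the feasible set, and $X^0,\mathcal Y^0$ for the interiors of $X,\mathcal Y$. Call $(x,y)\in X\times\mathcal Y$ an *active pair* if $g(x,y)=0$. The assumptions of [9] are the following.

- **(A1)** Each $g(x,\cdot)$ is uniformly strictly concave, and each $h_\ell$ is convex.
- **(A2)** $X$ and $\mathcal Y$ are bounded and have nonempty interiors.
- **(A3)** $\nabla_xg(x,y)\ne0$ at every active pair.
- **(A4)** At each $y\in\mathcal Y$, the gradients $\nabla h_\ell(y)$ with $h_\ell(y)=0$ are linearly independent.
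- **(A5)** $\{x+t\nabla_xg(x,y):t\ge0\}\cap X=\{x\}$ at every active pair.

By (A1), a feasible point has at most one active index, so (A3) is the linear independence condition of [9]. In [9], (A5) is printed with $t>0$, which taken literally contradicts (A3). The form above is the usual normal cone condition, and it is the one used in the proof there.

We need a few facts about the compact sets $X$ and $\mathcal Y$. If $x\in X$ has no active index, then $x\in X^0$ by compactness of $\mathcal Y$. If $(x,y)$ is active, then (A3) and the inclusion $X\subset\{g(\cdot,y)\le0\}$ show that $X$ has upper density at most $1/2$ at $x$. Hence

$$x\in X\text{ has an active index}\iff x\in\partial X.\tag{2.2}$$

Moreover $\partial X$ is a null set, since by Lebesgue's theorem $X$ has density $1$ at almost all of its points. By (A4), $\mathcal Y^0=\{h<0\}$.

The starting points in [9] range over $\Theta^0\times\mathbb R_{++}\times\mathbb R^l_{++}$, where

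$$\Theta^0=\{(x,y)\in X\times\mathcal Y:\ g(x,y)<0,\ h(y)<0\}.$$

By the facts above, this range contains the nonempty open set

$$W=X^0\times\mathcal Y^0\times\mathbb R_{++}\times\mathbb R_{++}^l\subset\mathbb R^N,\qquad N=n+m+1+l,$$

and differs from it by a null set. We may therefore work with $W$.

With $w=(x,y,u,v)$ and $V=\operatorname{diag}(v)$, the system to be solved is

$$\begin{aligned}
\nabla f(x)+u\nabla_xg(x,y)&=0,& ug(x,y)&=0,& u&\ge0,& g(x,y)&\le0,\\
-\nabla_yg(x,y)+\nabla h(y)v&=0,& Vh(y)&=0,& v&\ge0,& h(y)&\le0.
\end{aligned}\tag{2.3}$$

By (A1), the second line makes $y$ the unique maximizer of $g(x,\cdot)$ on $\mathcal Y$. So the function $G=\max_{z\in\mathcal Y}g(\cdot,z)$ has value $g(x,y)$ at $x$ and, by Danskin's theorem [2], gradient $\nabla_xg(x,y)$. Thus (2.3) is the system (2.6)–(2.7) of [9].

## 3 The homotopy and its global convergence

Assume (A1)–(A5) throughout this section. For $w^{(0)}\in W$ and an integer $p\ge1$, put

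$$a=-u^{(0)}g(x^{(0)},y^{(0)})>0,\qquad b=-V^{(0)}h(y^{(0)})>0,\qquad \nu=\mu^p,$$

and consider

$$H_p(w,\mu)=\begin{pmatrix}
(1-\mu)\big(\nabla f(x)+u\nabla_xg(x,y)\big)+\mu(x-x^{(0)})\\
(1-\nu)\big(-\nabla_yg(x,y)+\nabla h(y)v\big)+\nu(y-y^{(0)})\\
ug(x,y)+\mu a\\
Vh(y)+\nu b
\end{pmatrix}=0.\tag{3.1}$$

Liu's homotopy is $H_1$.

Let $Z_p$ be the set of solutions of (3.1) with $u>0$, $v>0$ and $0<\mu\le1$. We do not require $x\in X$. The last two rows give $g(x,y)<0$ and $h(y)<0$ on $Z_p$. They also prevent $u$ and the $v_\ell$ from vanishing while $\mu>0$, so $Z_p$ is closed in $\mathbb R^N\times(0,1]$. The only point of $Z_p$ with $\mu=1$ is $(w^{(0)},1)$. Let $\Gamma_p$ be its connected component in $Z_p$.

**Definition 3.1** We call $\Gamma_p$ a *solution path* if

1. it is the image of a $C^1$ embedding $\gamma=(w,\mu)$ of $[0,\infty)$ with $\gamma(0)=(w^{(0)},1)$;
2. $\mu(s)\to0$ as $s\to\infty$;
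3. $w(s)$ has limit points as $s\to\infty$, and each of them solves (2.3).

Theorem 3.1 of [9] asserts that (2.3) is solvable and that, for almost all $w^{(0)}$, the zero set of $H_1$ contains a curve with these three properties along which $x\in X$.

We use two classical results.

**Sard's theorem** [11] The critical values of a $C^2$ map from an open subset of $\mathbb R^{N+1}$ to $\mathbb R^N$ form a null set.

**Classification of curves** [10, Appendix] A connected one-dimensional $C^1$ manifold with exactly one boundary point is diffeomorphic to $[0,\infty)$.

**Lemma 3.1** *Let $f,g,h$ be $C^3$. For almost all $w^{(0)}\in W$ and every $p$, if $\Gamma_p$ is bounded then it is a solution path.*

*Proof* There are countably many $p$, so we may fix one. Dividing the rows of (3.1) by $\mu,\nu,\mu,\nu$ turns it into $\Phi(w,\mu)=\Phi(w^{(0)},1)$, where

$$\Phi(w,\mu)=\Big(x+\tfrac{1-\mu}{\mu}(\nabla f+u\nabla_xg),\ \ y+\tfrac{1-\nu}{\nu}(-\nabla_yg+\nabla h\,v),\ \ \tfrac1\mu ug,\ \ \tfrac1\nu Vh\Big)$$

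does not depend on $w^{(0)}$. The map $\Phi(w,1)=(x,y,ug,Vh)$ is a diffeomorphism of $W$ onto $X^0\times\mathcal Y^0\times(-\infty,0)^{1+l}$. By Sard's theorem, for almost all $w^{(0)}$ the point $\Phi(w^{(0)},1)$ is therefore a regular value of $\Phi$ on $\mathbb R^N\times(0,1)$.

Fix such a $w^{(0)}$. Since $\partial_w\Phi(w^{(0)},1)$ is also invertible, the implicit function theorem makes $Z_p$ a one-dimensional manifold whose only boundary point is $(w^{(0)},1)$. Hence there is a diffeomorphism $\gamma:[0,\infty)\to\Gamma_p$.

Suppose $s_k\to\infty$ and $\gamma(s_k)\to(w^*,\mu^*)$. This limit is not in $\Gamma_p$, because $\gamma^{-1}$ is continuous. As $\Gamma_p$ is closed in $\mathbb R^N\times(0,1]$, we get $\mu^*=0$. Passing to the limit in (3.1) and in the sign conditions shows that $w^*$ solves (2.3). If $\Gamma_p$ is bounded, every sequence $s_k\to\infty$ has a subsequence of this kind, which proves properties 2 and 3. □

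**Lemma 3.2** *Let $w^{(0)}\in W$.*

(a) *The points of $Z_p$ with $x\in X$ are bounded, uniformly in $p$.*

(b) *For all large $p$, no point of $Z_p$ has $x\in\partial X$.*

*Proof* (a) The variables $x,y,\mu$ lie in compact sets. Dividing the first row of (3.1) by $(1-\mu)u+\mu$ gives

$$\theta\big(u^{-1}\nabla f(x)+\nabla_xg(x,y)\big)+(1-\theta)(x-x^{(0)})=0\quad\text{for some }\theta\in[0,1].$$

Suppose $u\to\infty$ along a sequence of the points in question, with $p$ allowed to vary. Pass to a subsequence on which $(x,y,\theta)\to(\bar x,\bar y,\bar\theta)$. Since $g(x,y)=-\mu a/u\to0$, the pair $(\bar x,\bar y)$ is active, and

$$\bar\theta\,\nabla_xg(\bar x,\bar y)=(1-\bar\theta)(x^{(0)}-\bar x).$$

By (A3), $\bar\theta<1$. So $x^{(0)}$ lies on the ray in (A5), whence $x^{(0)}=\bar x\in\partial X$, a contradiction. Thus $u\le U$ with $U$ independent of $p$.

At $\mu=1$ we have $w=w^{(0)}$, so let $\mu<1$. Put $\beta=\sum_\ell b_\ell$. The concave function $z\mapsto g(x,z)-v^{\mathrm T}h(z)$ lies below its tangent plane at $y$. Its value and gradient at $y$ are given by the last three rows of (3.1). Hence, for all $z$,

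$$g(x,z)-v^{\mathrm T}h(z)\ \le\ -\frac{\mu a}{u}+\nu\beta+\frac{\nu}{1-\nu}(y-y^{(0)})^{\mathrm T}(z-y).\tag{3.2}$$

At $z=y^{(0)}$ the last term is nonpositive, so

$$\sum_\ell v_\ell\,|h_\ell(y^{(0)})|\le\beta-g(x,y^{(0)}).$$

This bounds $v$ independently of $p$.

(b) Let $\delta=\operatorname{dist}(x^{(0)},\partial X)>0$ and $D=\operatorname{diam}\mathcal Y$. Let $M>0$ bound $\|\nabla f+u\nabla_xg\|$ on $X\times\mathcal Y\times[0,U]$. At a point of $Z_p$ with $x\in\partial X$, the first row of (3.1) gives $\mu\delta\le(1-\mu)M$, that is,

$$\mu\le q:=\frac{M}{M+\delta}<1.$$

By (2.2), $x$ has an active index $z$. For this $z$ the left side of (3.2) is nonnegative. Dividing by $\mu$, we obtain

$$\frac aU\le q^{\,p-1}\Big(\beta+\frac{D^2}{1-q}\Big).\tag{3.3}$$

This is false for all large $p$. □

**Theorem 3.1** *Suppose that (A1)–(A5) hold and that $f,g,h$ are $C^3$. Then (2.3) has a solution, and the following hold for almost all $w^{(0)}\in\Theta^0\times\mathbb R_{++}\times\mathbb R_{++}^l$.*

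(a) *For every $p\ge1$, if $x\in X$ along $\Gamma_p$, then $\Gamma_p$ is a solution path.*

(b) *There is $p_0=p_0(w^{(0)})$ such that, for all $p\ge p_0$, $\Gamma_p$ is a solution path contained in $W\times(0,1]$.*

*Proof* Part (a) follows from Lemma 3.2(a) and Lemma 3.1. For large $p$, the projection of $\Gamma_p$ to $x$-space is connected, contains $x^{(0)}\in X^0$, and misses $\partial X$ by Lemma 3.2(b). So it lies in $X^0$, and (a) gives (b). Since $W$ has positive measure, a solution path exists, and its limit points solve (2.3). □

For $p=1$, part (a) is Liu's statement for $C^3$ data, with feasibility of the path turned from a conclusion into a hypothesis. Section 4 shows that this hypothesis cannot be dropped.

Third derivatives were used only for Sard's theorem. The argument of [9] needs them too, although only $C^2$ data are assumed there: the parameterized Sard theorem it invokes requires $H_1$ to be $C^2$. We can nevertheless cover $C^2$ data by smoothing inside the homotopy.

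For $\phi\in\{f,g,h_1,\dots,h_l\}$, let

$$\tilde\phi(\zeta)=\int\phi(\zeta+r\xi)\,\kappa(\xi)\,d\xi,\qquad r=\frac{\mu(1-\mu)}p,$$

where $\kappa$ is a fixed even, compactly supported $C^\infty$ probability density on the relevant space. Let $\tilde H_p$ be (3.1) with $\tilde f,\tilde g,\tilde h$ in place of $f,g,h$, and with the same $a,b$. It agrees with $H_1$ at $\mu=0$ and at $\mu=1$.

**Theorem 3.2** *Suppose that (A1)–(A5) hold and that $f,g,h$ are $C^2$. Then (2.3) has a solution, and Theorem 3.1(b) holds for almost all $w^{(0)}$ with $\tilde H_p$ in place of $H_p$.*

*Proof* The map $\tilde H_p$ is $C^1$, and it is $C^\infty$ for $0<\mu<1$. This is all the smoothness used in the proof of Lemma 3.1.

For Lemma 3.2, note that $\tilde g$ is concave in $y$ and each $\tilde h_\ell$ is convex. Jensen's inequality gives $h\le\tilde h$, so $y\in\mathcal Y^0$ on $Z_p$. On $X\times\mathcal Y$, mollification changes values and gradients by $O(\mu/p)$, uniformly.

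The first argument of Lemma 3.2, applied to sequences with both $u\to\infty$ and $p\to\infty$, therefore gives one bound $U$ for all large $p$. Inequality (3.2) holds for $\tilde g,\tilde h$. It bounds $v$ uniformly for large $p$, because then $\tilde h(y^{(0)})\le\frac12h(y^{(0)})$.

In part (b), take $M$ to bound the mollified gradients. At an active index $z$, the left side of (3.2) is now at least $-c\mu/p$, with $c$ independent of $p$. So the right side of (3.3) gains only the term $c/p$, and the inequality still fails for large $p$. The proof of Theorem 3.1 now applies. □

The bound $U$ comes from compactness, so these proofs give no explicit value of $p_0$.

## 4 Counterexamples for the original homotopy

In both examples $n=m=l=1$, $p=1$ and $h(y)=y^2-4$, so that $\mathcal Y=[-2,2]$. The first example refutes Theorem 3.1 of [9], even if the path is allowed to leave $X$.

**Example 4.1** Let

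$$f(x)=-x^2,\qquad g(x,y)=2y\arctan x-y^2-1.$$

The maximum of $g(x,\cdot)$ is $(\arctan x)^2-1$, attained at $y=\arctan x\in\mathcal Y$. So $X=[-\tan1,\tan1]$, and (A2) holds. Conditions (A1) and (A4) hold because $g_{yy}=-2$, $h''=2$ and $h'(\pm2)\ne0$. The active pairs are $\pm(\tan1,1)$. There $g_x=\pm2\cos^21$ is nonzero and points away from $X$, so (A3) and (A5) hold.

Take any starting point in the open subset of $W$ given by

$$-1<x^{(0)}<0,\qquad \pi/2<y^{(0)}<2,\qquad u^{(0)}>0,\qquad v^{(0)}>0.$$

At $\mu=2/3$, the first two rows of (3.1) reduce to

$$\frac{uy}{1+x^2}=x^{(0)}<0,\qquad (2+v)\,y=y^{(0)}+\arctan x>0.$$

For $u,v>0$, the first equation forces $y<0$ and the second forces $y>0$, whatever $x\in\mathbb R$ is. On any connected set of zeros in $\mathbb R^4\times(0,1]$ that contains $(w^{(0)},1)$, the multipliers cannot vanish and so stay positive. Such a set therefore lies in $\{\mu>2/3\}$. No curve of zeros starting at $(w^{(0)},1)$ approaches $\mu=0$.

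The second example shows that the feasibility claim fails even when $f$ and $g$ are affine in $x$.

**Example 4.2** Let $f(x)=-3x$ and $g(x,y)=2xy-y^2-1$. Then $X=[-1,1]$, the active pairs are $\pm(1,1)$, and (A1)–(A5) hold as before. Take $w^{(0)}$ in the nonempty open subset of $W$ where $|y^{(0)}|<1/4$ and $a<1/12$. A point of $Z_1$ with $\mu=1/2$ satisfies

$$2uy=3-x+x^{(0)},\qquad(3+2v)y=2x+y^{(0)},\qquad u(1+y^2-2xy)=a/2.$$

Suppose $|x|\le1$. The second equation gives $|y|<3/4$. Then $1+y^2-2xy\ge(1-|y|)^2>1/16$, so the third gives $u<8a<2/3$. Thus $|2uy|<1$, whereas the first gives $2uy>1$. Hence the path cannot reach $\mu=1/2$ inside $X$.

These examples locate the gap in [9]. Case (2) in the proof of Theorem 3.1 there assumes that the path can approach the boundary of its domain only if $g(x,y)\to0$ or some $h_\ell(y)\to0$. This omits the boundary points with $x\in\partial X$, $g(x,y)<0$ and $h(y)<0$. Lemma 3.2(b) excludes exactly those points when $p$ is large.
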